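Claude

*Autonomous unpublished manuscript*

# QUADRATIC CONVERGENCE WITHOUT STRICT COMPLEMENTARITY FOR SEMIALGEBRAIC CONIC CONVEX PROGRAMMING

ABSTRACT

We study monotone linear complementarity problems over an arbitrary proper semialgebraic cone, with an arbitrary logarithmically homogeneous self-concordant barrier and a well centered starting point. In the first part, we show that the geometry near the end of the central path is governed by a fixed flag of subspaces with rational weights. This flag is a regular solution of an explicit system of equations, however degenerate the problem is. In the second part, we derive an interior point method that has a polynomial iteration bound and converges quadratically on every instance. Strict complementarity, nondegeneracy and uniqueness are not assumed. The method uses exact real arithmetic, a barrier oracle, and polynomials that vanish on the boundary of the cone. An iteration has polynomial cost if these polynomials have bounded degree, and the cone may in addition have semidefinite or other homogeneous factors of any size. The onset of the quadratic phase depends on the instance. Through the self-dual embedding, the results apply to every conic program over such a cone, including weakly infeasible programs and programs with a duality gap.

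KEY WORDS. conic convex programming, semialgebraic cone, self-dual embedding, strict complementarity, quadratic convergence.

## 1 Introduction

Interior point methods solve optimization problems over any proper convex cone for which a self-concordant barrier can be evaluated [15]. The general theory guarantees linear convergence of the duality gap. For linear programming, quadratic convergence can be achieved on every instance [20]. The reason is the theorem of Goldman and Tucker [5], which provides a strictly complementary solution.

Other cones have no such theorem, and the self-dual embedding shows how serious this is. Luo, Sturm and Zhang [11] embed an arbitrary conic program in a self-dual one with a known interior point, and describe the limits of weakly centered sequences. If the original program is weakly infeasible, has a finite positive duality gap, or has an unattained finite optimal value, then the embedding has no strictly complementary solution. No rate of convergence is given in [11]. Moreover, the distance to the solution set can be an exponentially small power of the residual [19]. Linear convergence of the gap may therefore mean exponentially many iterations for each correct digit.

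Fast local convergence has been established in several special cases. For degenerate linear complementarity problems over the orthant, a large class of methods converges only linearly [14], but higher order methods restore superlinear convergence [18]. For semidefinite programming, the classical superlinear results assume strict complementarity [9, 12]. Without it, Basu and Mohammad-Nezhad [1] bound the ramification index of the semidefinite central path, and Mohammad-Nezhad, Sampourmahani and Terlaky [13] study the ramification of weighted central paths as a route to superlinear methods. For hyperbolicity cones, Nesterov and Tunçel [16] prove superlinear convergence under regularity conditions at the solution. Finally, real algebraic methods reach accuracy $\epsilon$ at a cost proportional to $\log\log(1/\epsilon)$, with a factor that is exponential in the dimension [17].

We treat all proper semialgebraic cones and all logarithmically homogeneous self-concordant barriers. The barrier need not be algebraic or analytic, and the cone need not have symmetries. Given a well centered starting point, which the embedding provides, we prove that

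- the local norms near the central path obey a power law in a fixed basis, with rational exponents whose denominators have an explicit bound (Theorem 1 and Corollary 1);
- the flag of this basis is a regular solution of equations computed from the data and from the boundary polynomials of the cone (Theorem 3);
- an interior point method that solves these equations converges quadratically on every instance, with polynomial work per iteration when the polynomials have bounded degree (Theorem 4);
- one rational exponent determines the orders of the two homogenizing variables of [11] along every weakly centered sequence (Theorem 5).

Several ingredients have precedents. Linear rescaling of convex sets goes back to Benzécri [2], and weighted homogeneous limits of convex functions appear in Schulz [21]. Da Cruz Neto, Ferreira and Monteiro [4] scale the central path by powers of its parameter for a special class of degenerate semidefinite programs. Our flag is analogous to the optimal flags of Kempf [8]. Replacing a singular system by a regular one is the idea of deflation [10].

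Section 2 collects definitions and standard facts. Section 3 constructs the flag and proves that it is rigid. Section 4 presents the algorithm and applies it to the self-dual embedding. Section 5 discusses the scope of the results.

**Notation.** We write $u\preceq v$ if $v-u$ belongs to the cone under consideration. For $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, we let $\mu^\Lambda=\mathrm{diag}(\mu^{\lambda_1},\dots,\mu^{\lambda_n})$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Constants in estimates for $\mu\downarrow0$ may depend on the instance. Constants in operation counts are absolute.

## 2 Terminology and Preliminaries

Let $\mathcal K\subset\Re^n$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Let $\mathcal K^*$ be its dual. Let $\mathcal M\subset\Re^n\times\Re^n$ be an $n$-dimensional affine set that is *monotone*:

$$x^{\rm T}s'+(x')^{\rm T}s\le x^{\rm T}s+(x')^{\rm T}s'\qquad\text{for all }(x,s),(x',s')\in\mathcal M.\tag{1}$$

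We consider the problem

$$(CP)\qquad\text{find }(x,s)\in\mathcal M\cap(\mathcal K\times\mathcal K^*)\text{ with }x^{\rm T}s=0 .$$

The optimality conditions of a conic program have this form, and so does the self-dual embedding (Section 4.3).

**Assumption 1** *We have $\mathcal K=\mathcal K'\times\mathcal K''$, where either factor may be absent.*

- *The boundary of $\mathcal K'$ is covered by the zero sets of given nonzero polynomials $p_1,\dots,p_m$ of degree at most $d$, where $d\ge2$.*
- *The cone $\mathcal K''\subset\Re^{n''}$ is homogeneous, that is, its automorphism group is transitive on its interior. A basis of the Lie algebra $\mathfrak g$ of this group is given.*

Every proper semialgebraic cone satisfies Assumption 1 with $\mathcal K'=\mathcal K$: take the nonzero polynomials in a quantifier-free description. Examples with bounded $d$ are products of hyperbolicity cones of bounded degree [6], and cones over convex bodies defined by polynomial inequalities of bounded degree. The factor $\mathcal K''$ admits semidefinite blocks of any order without an increase in $d$.

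We extend the matrices in $\mathfrak g$ by zero on the first factor. Then $\dim\mathfrak gx=n''$ for $x\in{\rm int}\,\mathcal K$. If the second component of $x$ lies on the boundary of $\mathcal K''$, then its orbit is not open, so $\dim\mathfrak gx<n''$. Thus

$$x\in\partial\mathcal K\quad\Longrightarrow\quad p_j(x)=0\text{ for some }j,\quad\text{or}\quad\dim\mathfrak gx<n''.\tag{2}$$

In particular, $\partial\mathcal K$ lies in a proper algebraic set. Hence $\mathcal K$ is the closure of a union of components of the complement of that set, and is semialgebraic.

We use three facts from [3]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. As $\mu\downarrow0$, a semialgebraic function is either eventually zero or asymptotic to $a\mu^r$, with $a\neq0$ and $r$ rational.

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, with $\nu\ge1$. Put $\|h\|_x=(h^{\rm T}\nabla^2F(x)h)^{1/2}$, and let $\|\cdot\|^*_x$ be the dual norm. The following properties are standard [15]:

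- $\nabla F(tx)=\nabla F(x)/t$, $\;-\nabla F(x)^{\rm T}x=\nu$, and $\|x\|_x=\|\nabla F(x)\|_x^*=\sqrt\nu$.
- $\|u\|_x\le-\nabla F(x)^{\rm T}u$ for $u\in\mathcal K$, and $\|v\|^*_x\le x^{\rm T}v$ for $v\in\mathcal K^*$.
- If $r=\|h\|_x<1$, then $x+h\in{\rm int}\,\mathcal K$ and $\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|^*_{x+h}\le r^2/(1-r)^2$.

We also need a local norm that depends only on the cone:

$$|h|_x:=\min\{t\mid tx\pm h\in\mathcal K\}.$$

The third property, and the second one applied to $tx\pm h$, give

$$|h|_x\le\|h\|_x\le\nu|h|_x .\tag{3}$$

**Definition 1** *Let $\eta(x,s,\mu):=\|s/\mu+\nabla F(x)\|_x^*$. A pair $(x,s)\in\mathcal M$ is* $\mu$-centered *if $x\in{\rm int}\,\mathcal K$ and $\eta(x,s,\mu)\le1/25$.*

Whenever $\eta(x,s,\mu)\le1/25$, we have

$$0.96\,\nu\mu\le x^{\rm T}s\le1.04\,\nu\mu,\qquad s^{\rm T}u\ge0.96\,\mu\|u\|_x\quad\text{for }u\in\mathcal K.\tag{4}$$

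**Assumption 2** *A $1$-centered pair is given.*

Let $\mathcal N$ be a translate of $\mathcal M$. The *Newton step* from $x$ for $(\mathcal N,\mu)$ returns the point of $\mathcal N$ of the form

$$(x^+,s^+)=\big(x+h,\,-\mu\nabla F(x)-\mu\nabla^2F(x)h\big).$$

This point exists and is unique. Indeed, by monotonicity, the direction space of $\mathcal N$ is complementary to $\{(h,-\mu\nabla^2F(x)h)\}$.

**Lemma 1** *Suppose that $(x-u,s-v)\in\mathcal N$ and*

$$\eta(x,s,\mu)+2\|u\|_x+\|v\|_x^*/\mu\le1/6 .$$

*Then $x^+\in{\rm int}\,\mathcal K$ and $\eta(x^+,s^+,\mu)\le1/25$.*

Proof:

Put $e=h+u$. Monotonicity gives $e^{\rm T}(s^+-s+v)\ge0$, and hence

$$\|e\|_x^2\le\|e\|_x\big(\eta(x,s,\mu)+\|u\|_x+\|v\|^*_x/\mu\big).$$

Therefore $\|h\|_x\le1/6$, and the third property of $F$ applies. □

For $\mu^+\le\mu$ we have

$$\eta(x,s,\mu^+)\le\frac{\mu}{\mu^+}\,\eta(x,s,\mu)+\Big(\frac\mu{\mu^+}-1\Big)\sqrt\nu .\tag{5}$$

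So one Newton step turns a $\mu$-centered pair into a $\mu^+$-centered pair whenever $1\le\mu/\mu^+\le1+1/(10\sqrt\nu)$. The step with the largest ratio is called a *short step*. It follows that $\mu$-centered pairs exist for all $\mu\in(0,1]$.

Being centered need not be a semialgebraic condition, so we relax it.

**Definition 2** *A pair $(x,s)\in\mathcal M$ with $x\in{\rm int}\,\mathcal K$ is* $\mu$-balanced *if*

$$x^{\rm T}s\le2\nu\mu,\qquad s^{\rm T}u\ge\tfrac12\mu|u|_x\quad\text{for all }u\in\mathcal K .$$

By (3) and (4), centered pairs are balanced. The next lemma uses the comparison argument of Güler and Ye [7].

**Lemma 2** *If $(x,s)$ is $\mu$-balanced and $(x',s')$ is $\mu'$-balanced, then*

$$x'\preceq4\nu(1+\mu'/\mu)\,x,\qquad|h|_x\le4\nu(1+\mu'/\mu)\,|h|_{x'}\quad\text{for all }h.$$

Proof:

By (1), we have $\frac12\mu|x'|_x\le s^{\rm T}x'\le2\nu(\mu+\mu')$. This is the first relation, and it implies the second. □

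## 3 Asymptotic Structure of the Problem

Assumptions 1 and 2 are in force throughout this section. We fix a semialgebraic selection $(\bar x(\mu),\bar s(\mu))$ of $\mu$-balanced pairs, $0<\mu\le1$, and put

$$\phi_\mu(h):=|h|_{\bar x(\mu)}.$$

The selection is used only in the analysis.

### 3.1 Exponents and the limit cone

Lemma 2 gives $\phi_1/(8\nu)\le\phi_\mu\le8\nu\phi_1/\mu$. Hence each $h\ne0$ has a rational *exponent* $\lambda(h)\in[0,1]$ with $\phi_\mu(h)\asymp\mu^{-\lambda(h)}$. The subspaces

$$U_\lambda:=\{h\mid\phi_\mu(h)=O(\mu^{-\lambda})\}$$

increase with $\lambda$, and so form a flag. Choose a basis $g_1,\dots,g_n$ with exponents $\lambda_1\le\dots\le\lambda_n$ such that

$$U_\lambda={\rm span}\{g_i\mid\lambda_i\le\lambda\}\quad\text{for all }\lambda.$$

We call any such matrix $G=[g_1,\dots,g_n]$ *adapted*, and we set $\Lambda={\rm diag}(\lambda_i)$. Matrices are partitioned into blocks according to equal exponents. Given one adapted $G$, the adapted matrices are exactly the products $GB$ with $B$ invertible and block upper triangular.

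**Theorem 1 (Power law)** *Let $G$ be adapted. As $\mu\downarrow0$,*

$$|G\mu^\Lambda z|_x\asymp\|G\mu^\Lambda z\|_x\asymp\|z\|,$$

*uniformly in $z\in\Re^n$ and in the $\mu$-balanced pair $(x,s)$.*

Proof:

By (3) and Lemma 2, it suffices to consider $\psi_\mu(z):=\phi_\mu(G\mu^\Lambda z)$. The triangle inequality gives $\psi_\mu(z)=O(\|z\|)$. For each $z$, the function $\psi_\mu(z)$ is semialgebraic in $\mu$, so it has a limit $\psi_0(z)$. The functions $\psi_\mu$ have a common Lipschitz constant. Hence they converge uniformly on bounded sets, and $\psi_0$ is a seminorm. We must show that its kernel is zero.

Lemma 2 gives $\phi_\mu\le8\nu\phi_{\mu/2}$. Evaluating at $G(\mu/2)^\Lambda z$ and passing to the limit, we get

$$\psi_0(2^{-\Lambda}z)\le8\nu\,\psi_0(z).$$

Thus the kernel is invariant under $2^{-\Lambda}$. If it is nonzero, it contains an eigenvector $z$ of this matrix. Such a vector is supported on a single block, with exponent $\lambda$ say. Then $\phi_\mu(Gz)=o(\mu^{-\lambda})$, so $\lambda(Gz)<\lambda$. This is impossible because $G$ is adapted. □

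We now pass to the scaled variables $(z,\sigma)$ defined by

$$x=G\mu^\Lambda z,\qquad s=G^{-\rm T}\mu^{I-\Lambda}\sigma .\tag{6}$$

Note that $x^{\rm T}s=\mu z^{\rm T}\sigma$. In these variables, $\mathcal K$, $\mathcal M$ and $(\bar x(\mu),\bar s(\mu))$ become $\mathcal K_\mu$, $\mathcal M_\mu$ and $(\xi_\mu,\zeta_\mu)$. Define

$$\ell_\mu(z):=\min\{t\in\Re\mid t\xi_\mu-z\in\mathcal K_\mu\}.$$

**Lemma 3** *As $\mu\downarrow0$, the pair $(\xi_\mu,\zeta_\mu)$ has a limit $(\xi,\zeta)$, and $\ell_\mu$ converges uniformly on bounded sets to a sublinear function $\ell_0$. The cone*

$$\mathcal K_0:=\{z\mid\ell_0(-z)\le0\}$$

*satisfies $\xi\in{\rm int}\,\mathcal K_0$ and $\zeta\in{\rm int}\,\mathcal K_0^*$. Every point of $\partial\mathcal K_0$ is a limit of points of $\partial\mathcal K_\mu$.*

Proof:

We have $\psi_\mu(\xi_\mu)=1$, $|\zeta_\mu^{\rm T}z|\le2\nu\psi_\mu(z)$ and $|\ell_\mu(z)|\le\psi_\mu(z)$. By Theorem 1 and semialgebraicity, all the limits exist. The convergence of $\ell_\mu$ is uniform on bounded sets, since these functions are sublinear with a common Lipschitz constant. From $\ell_0(-\xi)=-1$ we get $\xi\in{\rm int}\,\mathcal K_0$.

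Any $z\in\mathcal K_0$ is the limit of the points $z+\max\{\ell_\mu(-z),0\}\xi_\mu\in\mathcal K_\mu$. Definition 2 therefore yields $\zeta^{\rm T}z\ge\psi_0(z)/2$ on $\mathcal K_0$, which gives $\zeta\in{\rm int}\,\mathcal K_0^*$.

If $z\in\partial\mathcal K_0$, then $\ell_0(-z)=0$. Hence $z$ is the limit of $z+\ell_\mu(-z)\xi_\mu\in\partial\mathcal K_\mu$. □

### 3.2 Rigidity theorems

We encode the problem by $m+2$ linear spaces of polynomials in $(x,s)$, all of degree at most $d$:

$$\mathcal E_j=\Re p_j\quad(1\le j\le m),\qquad\mathcal E_{m+1}=\{s^{\rm T}Ax\mid A\in\mathfrak g\},$$

$$\mathcal E_{m+2}=\{\text{affine functions that vanish on }\mathcal M\}.$$

For invertible $B$, put $(f\circ B)(z,\sigma)=f(Bz,B^{-\rm T}\sigma)$. The derivative of $f\circ e^{t\Omega}$ at $t=0$ is

$$D_\Omega f=\sum_{i,k}\Omega_{ik}\Big(z_k\frac{\partial f}{\partial z_i}-\sigma_i\frac{\partial f}{\partial\sigma_k}\Big).$$

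Give $z_i$ the weight $\lambda_i$ and $\sigma_i$ the weight $1-\lambda_i$. The $(i,k)$ term of $D_\Omega$ then lowers weights by $\lambda_i-\lambda_k$. The *order* of a nonzero polynomial $f$ is the least weight of its monomials. Its *initial form* ${\rm in}\,f$ is the sum of the terms of that weight.

Fix an adapted $G$, and let $\mathcal I_j$ be the span of the initial forms of the elements of $\mathcal E_j\circ G$. A basis of $\mathcal E_j\circ G$ that is compatible with the filtration by order has linearly independent initial forms. It follows that $\dim\mathcal I_j=\dim\mathcal E_j$, and that $\mathcal E_j$, written in the variables (6), converges to $\mathcal I_j$ as $\mu\downarrow0$.

Write $p_{j,0}={\rm in}(p_j\circ G)$ and $\mathcal I_{m+1}=\{\sigma^{\rm T}Az\mid A\in\mathfrak g_0\}$. Thus $\mathfrak g_0$ is the limit of the spaces $\mathfrak g_\mu=\mu^{-\Lambda}G^{-1}\mathfrak gG\mu^\Lambda$.

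**Lemma 4** *The common zero set $\mathcal M_0$ of $\mathcal I_{m+2}$ is monotone and contains $(\xi,\zeta)$. Moreover,*

$$Z:=\{z\mid p_{j,0}(z)=0\text{ for some }j\}\cup\{z\mid\dim\mathfrak g_0z<n''\}$$

*is a proper algebraic subset of $\Re^n$ that contains $\partial\mathcal K_0$.*

Proof:

The $n$-dimensional monotone affine sets $\mathcal M_\mu$ pass through $(\xi_\mu,\zeta_\mu)$. Along a subsequence they converge to an $n$-dimensional monotone affine set through $(\xi,\zeta)$. The $n$-dimensional space $\mathcal I_{m+2}$ vanishes on this set, so the set equals $\mathcal M_0$.

The inclusion $\partial\mathcal K_0\subseteq Z$ follows from (2), Lemma 3 and the lower semicontinuity of rank. Each $p_{j,0}$ is nonzero. It remains to show that $\dim\mathfrak g_0\xi\ge n''$.

Fix $e\in{\rm int}\,\mathcal K''$. There is a constant $C$ such that every $h\in\Re^{n''}$ equals $Ae$ for some $A\in\mathfrak g$ whose operator norm with respect to $|\cdot|_e$ is at most $C|h|_e$. Conjugation by automorphisms shows that the same $C$ works at every interior point of $\mathcal K''$. Apply this at the second component of $\bar x(\mu)$, and use Theorem 1. We obtain $n''$ bounded families $A_i(\mu)\in\mathfrak g_\mu$ such that the vectors $A_i(\mu)\xi_\mu$ are orthonormal. Their limits along a subsequence are $n''$ orthonormal vectors in $\mathfrak g_0\xi$. □

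Convexity now severely restricts the symmetries of the limit equations.

**Theorem 2 (Rigidity)** *Suppose that $D_\Omega\mathcal I_j\subseteq\mathcal I_j$ for all $j$. Then $\{e^{t\Omega}\mid t\in\Re\}$ is bounded. In particular, if $\Omega$ is nilpotent or diagonal, then $\Omega=0$.*

Proof:

The substitution $f\mapsto f\circ e^{t\Omega}$ maps each $\mathcal I_j$ onto itself. Hence $e^{t\Omega}Z=Z$, and $\mathcal M_0$ is invariant under $(z,\sigma)\mapsto(e^{t\Omega}z,e^{-t\Omega^{\rm T}}\sigma)$.

The orbit of a point of $\mathcal K_0\setminus Z$ never meets $Z$. Since $\partial\mathcal K_0\subseteq Z$, it stays in $\mathcal K_0$. Such points are dense in $\mathcal K_0$, so $e^{t\Omega}\mathcal K_0\subseteq\mathcal K_0$ for all $t$.

Apply the monotonicity of $\mathcal M_0$ to $(\xi,\zeta)$ and its image. This gives

$$\zeta^{\rm T}e^{t\Omega}\xi+\zeta^{\rm T}e^{-t\Omega}\xi\le2\zeta^{\rm T}\xi,$$

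and both terms on the left are nonnegative. For all small $h$ we have $\xi\pm h\in\mathcal K_0$. The two points $e^{t\Omega}(\xi\pm h)$ then lie in $\mathcal K_0$, and their inner products with $\zeta$ add up to at most $4\zeta^{\rm T}\xi$. Because $\zeta\in{\rm int}\,\mathcal K_0^*$, they are bounded uniformly in $t$. Hence so is $e^{t\Omega}h$. □

**Corollary 1** *The exponents $\lambda_1,\dots,\lambda_n$ have a common denominator that is at most $Q:=(2d)^n$.*

Proof:

Choose a basis of initial forms for each $\mathcal I_j$. Whenever $z^\alpha\sigma^\beta$ and $z^{\alpha'}\sigma^{\beta'}$ occur in the same basis element, their weights agree:

$$(\alpha-\beta-\alpha'+\beta')^{\rm T}\lambda=|\beta'|-|\beta|.$$

If $\omega$ solves the corresponding homogeneous system, then every basis element is an eigenvector of $D_{{\rm diag}(\omega)}$. By Theorem 2, $\omega=0$. So $\lambda$ is the unique solution of an integer linear system whose rows have norm at most $2d$. Cramer's rule and Hadamard's inequality complete the proof. □

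Next we construct equations for the flag. Fix a basis of each $\mathcal E_j$. Let $\tau$ range over the weights of the monomials of degree at most $d$. For invertible $B$, let $A_{j,\tau}(B)$ be the matrix with one column for each basis element $f$ of $\mathcal E_j$. That column lists the coefficients in $f\circ B$ of the monomials of weight less than $\tau$.

In each $A_{j,\tau}(G)$, select a nonsingular submatrix of maximal size, which may be empty. For $B$ near $G$, let $R(B)$ collect the Schur complements of the selected submatrices in the matrices $A_{j,\tau}(B)$. Then $R$ is smooth and $R(G)=0$. Let $\mathfrak n$ be the space of strictly block lower triangular matrices.

**Theorem 3 (Regularity)** *If $G$ is adapted, $\Omega\in\mathfrak n$ and $R'(G)[G\Omega]=0$, then $\Omega=0$.*

Proof:

Write $A=A_{j,\tau}(G)$ in blocks, with selected submatrix $A_{11}$. Let $\dot A$ be its derivative in the direction $G\Omega$. The derivative of the Schur complement is

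$$\begin{bmatrix}-A_{21}A_{11}^{-1}&I\end{bmatrix}\dot A\begin{bmatrix}-A_{11}^{-1}A_{12}\\I\end{bmatrix}.$$

The kernel of the left factor is the range of $A$, and the range of the right factor is the kernel of $A$. So the hypothesis says that $\dot A(\ker A)\subseteq{\rm range}\,A$ for all $j$ and $\tau$.

Suppose that $\Omega\ne0$. Let $\kappa>0$ be the largest value of $\lambda_i-\lambda_k$ with $\Omega_{ik}\ne0$. Let $\Omega_0$ retain the entries of $\Omega$ with $\lambda_i-\lambda_k=\kappa$, and be zero elsewhere.

Take any $f\in\mathcal E_j\circ G$ of order $\tau$. Its coordinate vector lies in $\ker A_{j,\tau}(G)$. Hence some $g\in\mathcal E_j\circ G$ agrees with $D_\Omega f$ in all monomials of weight less than $\tau$. Then $g$ has no terms of weight less than $\tau-\kappa$, and its part of weight $\tau-\kappa$ is $D_{\Omega_0}({\rm in}\,f)$. This part is either zero or ${\rm in}\,g$.

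We conclude that $D_{\Omega_0}\mathcal I_j\subseteq\mathcal I_j$ for all $j$. But $\Omega_0$ is nilpotent and nonzero, which contradicts Theorem 2. □

### 3.3 Examples

The limit cone can differ from the original one.

**Example 1** *Minimize $x_1-x_2$ subject to $x_1=1$ and $x_1\ge(x_2^4+x_3^4)^{1/4}$.* Balanced points are comparable in the cone order to $(1,1-\mu,0)$. The vectors $(1,1,0)$, $(0,0,1)$ and $(1,0,0)$ form an adapted basis, with exponents $0$, $1/4$ and $1$. The polynomial $x_1^4-x_2^4-x_3^4$ has initial form $4z_1^3z_3-z_2^4$, and $\mathcal K_0$ is a power cone.

The denominator in Corollary 1 can be exponential even when $d=2$.

**Example 2** *Minimize $y_k$ subject to $y_{i+1}\ge y_i^2$ for $1\le i<k$, written as $2\times2$ semidefinite constraints.* A balanced pair has $y_k=O(\mu)$, so $y_2=O(\mu^{2^{2-k}})$. Conversely, the point $y_i=\mu^{2^{i-k}}$ has gap $\mu$ when paired with a dual optimal solution. The comparison in Lemma 2 then gives $y_2\asymp\mu^{2^{2-k}}$. Since $v^{\rm T}x=\max\{v^{\rm T}h\mid|h|_x\le1\}$ for $v\in\mathcal K^*$, Theorem 1 shows that $2^{2-k}$ is one of the exponents.

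## 4 Quadratic Convergence

The method estimates the flag from the Hessian and refines it by means of Theorem 3. It then extrapolates from $\mu$ to $\mu^2$. We count real arithmetic operations, comparisons, logarithms and powers at unit cost. An oracle tests membership in ${\rm int}\,\mathcal K$ and returns $\nabla F$ and $\nabla^2F$.

### 4.1 A corrector

For an arbitrary barrier, we can guarantee the extrapolated point only up to a factor $9\nu$ in the cone order. We recenter it by following an infeasible path with full Newton steps, in the spirit of Roos [22].

Put $\delta=1/(100\nu)$ and $b=18\nu^2$. Let $T$ be the least integer with $(1+\delta)^{1-T}\le\delta/b^2$, so that $T=O(\nu\log2\nu)$. Given $y\in{\rm int}\,\mathcal K$ and $\mu>0$, define

$$\hat w=(by,\,-b\mu\nabla F(y)),\qquad\mathcal N_t=\mathcal M+t(\hat w-w),\qquad\mu(t)=\mu\max\{1,tb^2\}.$$

Here $w$ is any point of $\mathcal M$, and the choice does not affect $\mathcal N_t$. Set $t_i=(1+\delta)^{-i}$ for $0\le i<T$, and $t_T=0$. The *corrector* starts at $\hat w$ and takes one Newton step for $(\mathcal N_{t_i},\mu(t_i))$, for $i=1,\dots,T$.

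**Lemma 5** *Suppose that $\bar w=(\bar x,\bar s)$ is $\mu$-balanced and $\bar x/(9\nu)\preceq y\preceq9\nu\bar x$. Then the corrector returns a $\mu$-centered pair.*

Proof:

For $u\in\mathcal K$ we have

$$|u|_y\le-\nabla F(y)^{\rm T}u\le\nu|u|_y,\qquad\tfrac12\mu|u|_{\bar x}\le\bar s^{\rm T}u\le2\nu\mu|u|_{\bar x}.$$

The norms $|\cdot|_y$ and $|\cdot|_{\bar x}$ agree within a factor $9\nu$. By the choice of $b$, it follows that

$$\bar w\preceq\hat w\preceq b^2\bar w$$

in the order of $\mathcal K\times\mathcal K^*$. Put $r=\hat w-\bar w$ and $(x_t,s_t)=\bar w+tr\in\mathcal N_t$. Since $r\succeq0$, the function $x_t^{\rm T}s_t$ is convex in $t$. Hence, for $0\le t\le1$,

$$x_t^{\rm T}s_t\le2\nu\mu+t\nu b^2\mu\le3\nu\mu(t).$$

We prove by induction that the iterate $(x,s)\in\mathcal N_t$ at $t=t_i$ satisfies $\eta(x,s,\mu(t))\le1/25$. At $t=1$ this quantity is zero.

Let $t^+=t_{i+1}$ and $(u,v)=(t-t^+)r$, so that $(x-u,s-v)\in\mathcal N_{t^+}$. We have $0\preceq(u,v)\preceq\delta(x_t,s_t)$. For the last step this follows from $t\le\delta/b^2$, and for the other steps from $t-t^+\le\delta t$. By (4) and the monotonicity of $\mathcal N_t$,

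$$\|u\|_x+\frac{\|v\|^*_x}{\mu(t)}\le\frac{s^{\rm T}u+x^{\rm T}v}{0.96\,\mu(t)}\le\frac{\delta\,(x^{\rm T}s+x_t^{\rm T}s_t)}{0.96\,\mu(t)}\le5\nu\delta=\frac1{20}.$$

Also $1\le\mu(t)/\mu(t^+)\le1+\delta$. So (5) bounds the quantity in Lemma 1 by $1.01/25+0.01+0.1<1/6$. This completes the induction, and $\mathcal N_0=\mathcal M$. □

### 4.2 The algorithm

Let $J=\lceil\log_2(6Q)\rceil=O(n\log2d)$. Iteration $k$ starts from a $\mu_k$-centered pair, with $\mu_0=1$.

1. **Short steps.** Take $T$ short steps. Call the result $(x,s)$, with parameter $\mu$.
2. **Exponents.** Compute $\nabla^2F(x)^{-1}=\Pi LDL^{\rm T}\Pi^{\rm T}$ by Cholesky factorization, always pivoting on the largest diagonal entry. Here $\Pi$ is a permutation and $L$ is unit lower triangular. Round each $\log D_{ii}/(2\log\mu)$ to the nearest fraction in $[0,1]$ with denominator at most $Q$. Use these fractions as $\Lambda$.
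3. **Initial flag.** Write $L=(I+N_0)L_0$ with $N_0\in\mathfrak n$ and $L_0$ block diagonal. Put $G_0=\Pi(I+N_0)$.
4. **Equations.** Apply Gaussian elimination with complete pivoting to each $A_{j,\tau}(G_0)$. Stop when all remaining entries have absolute value at most $\mu^{1/(2Q)}$. Use the pivot rows and columns to define $R$.
5. **Refinement.** Starting from $N_0$, take $J$ Gauss–Newton steps for the equation $R(\Pi(I+N))=0$, with unknown $N\in\mathfrak n$. Put $\hat G=\Pi(I+N_J)$.
6. **Long step.** Run the corrector with parameter $\mu^2$ from $y=\hat G\mu^\Lambda\hat G^{-1}x$.
7. **Test.** If all operations were defined and the result is $\mu^2$-centered, accept it and set $\mu_{k+1}=\mu^2$. Otherwise keep $(x,s)$ and set $\mu_{k+1}=\mu$.

**Lemma 6** *There is $\bar\mu>0$ such that the long step is accepted from every $\mu$-centered pair with $\mu\le\bar\mu$.*

Proof:

All estimates below are uniform over $\mu$-centered pairs. Fix an adapted $G$. By Theorem 1,

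$$\nabla^2F(x)^{-1}\asymp G\mu^{2\Lambda}G^{\rm T}\tag{7}$$

as quadratic forms.

*Step 2 finds the exponents.* Pivoting ensures that $|L_{ik}|\le1$ and $D_{11}\ge\dots\ge D_{nn}$. Hence $L$ and $L^{-1}$ are bounded. Comparing the ordered eigenvalues in (7) gives $D_{ii}\asymp\mu^{2\lambda_i}$. So $\log D_{ii}/(2\log\mu)\to\lambda_i$, and by Corollary 1 the rounding is exact for small $\mu$.

*Step 3 approximates the flag.* By (7), the matrix $\mu^{-\Lambda}G^{-1}\Pi LD^{1/2}$ is bounded. Therefore

$$(G^{-1}\Pi L)_{ik}=O(\mu^{\lambda_i-\lambda_k}).$$

Distinct exponents differ by at least $1/Q$. If $B$ is the block upper triangular part of $G^{-1}\Pi L$, then

$$\Pi^{\rm T}GB=L+O(\mu^{1/Q}).$$

Block LU factorization is smooth near the compact set of possible matrices $L$. Hence $\Pi^{\rm T}GB=(I+N_*)B'$, where $B'$ is invertible and block upper triangular, $N_*\in\mathfrak n$, and

$$\|N_0-N_*\|=O(\mu^{1/Q}).\tag{8}$$

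The matrix $G_*=\Pi(I+N_*)$ is adapted. For a given $\Pi$ there is at most one adapted matrix of this form. So $G_*$ ranges over a finite set that does not depend on $\mu$.

*Step 4 finds the equations.* Consider all Schur complements of nonsingular submatrices of the matrices $A_{j,\tau}(G_*)$. There are finitely many, so their nonzero entries are bounded away from zero. By (8), the corresponding entries at $G_0$ differ from them by $O(\mu^{1/Q})$. For small $\mu$, induction on the pivots shows that each selected pivot is nonzero at $G_*$, and that elimination stops exactly at the rank of $A_{j,\tau}(G_*)$. Thus $R$ is one of the finitely many maps to which Theorem 3 applies at $G_*$.

*Step 5 converges.* A variation $\dot N\in\mathfrak n$ corresponds to $\Omega=(I+N_*)^{-1}\dot N\in\mathfrak n$. By Theorem 3, the equation in Step 5 has a zero at $N_*$ with injective derivative. Near such a zero, the Gauss–Newton errors $e_i=\|N_i-N_*\|$ satisfy $e_{i+1}\le Ce_i^2$ for a constant $C\ge1$. By (8), $Ce_0\le\mu^{1/(2Q)}$ for small $\mu$. Consequently

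$$e_J\le\mu^{2^J/(2Q)}\le\mu^3 .$$

*Step 6 succeeds.* We use the scaled variables (6) for $G_*$. Put

$$z=\mu^{-\Lambda}G_*^{-1}x,\qquad z'=\mu^{-2\Lambda}G_*^{-1}y .$$

By Theorem 1, $z$ is bounded, and hence so is $x$. It follows that $y=G_*\mu^{2\Lambda}z+O(\mu^3)$. Since all exponents are at most $1$, we get $z'=z+O(\mu)$.

Lemma 2 gives $\ell_\mu(z)\le8\nu$ and $\ell_\mu(-z)\le-1/(8\nu)$. By the uniform convergence in Lemma 3, for small $\mu$ we have

$$\ell_{\mu^2}(z')\le9\nu,\qquad\ell_{\mu^2}(-z')\le-1/(9\nu).$$

This says that $\bar x(\mu^2)/(9\nu)\preceq y\preceq9\nu\bar x(\mu^2)$. Now Lemma 5 applies. □

**Theorem 4 (Quadratic convergence)** *Let Assumptions 1 and 2 hold, and let $F$ be any $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. In exact arithmetic, the algorithm generates $\mu_k$-centered pairs $(x^{(k)},s^{(k)})$ with the following properties.*

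- *Each iteration uses $O(\nu\log2\nu)$ Newton steps and oracle calls. Its other work is bounded by a fixed polynomial in $m$ and $\binom{n+d}{d}$.*
- *For $0<\epsilon<1$, an iterate with $\mu_k\le\epsilon$ is reached within $O(\sqrt\nu\log(1/\epsilon)+\nu\log2\nu)$ Newton steps.*
- *For all sufficiently large $k$, we have $\mu_{k+1}\le\mu_k^2$. Thus the gap $(x^{(k)})^{\rm T}s^{(k)}$ converges to zero Q-quadratically.*
- *The solution set $\mathcal S$ of (CP) is nonempty. There is an integer $k_1$, depending on the instance, such that*

$${\rm dist}\big((x^{(k)},s^{(k)}),\mathcal S\big)\le2^{-2^{k-k_1}}\quad\text{for all }k\ge k_1 .$$

Proof:

An iteration takes at most $2T$ Newton steps. The rounding in Step 2 is done by continued fractions, at a cost polynomial in $\log Q$. There are at most $\binom{n+d}{d}^2$ monomials of degree at most $d$ in $(z,\sigma)$. This bounds both the number of thresholds $\tau$ and the number of rows of each $A_{j,\tau}$. These matrices, their Schur complements and the derivatives are obtained by polynomial multiplication and linear algebra. Together with $J=O(n\log2d)$, this proves the first claim.

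At least half of the Newton steps are short steps, which gives the second claim. In particular $\mu_k\to0$, so the third claim follows from Lemma 6 and (4).

For the last claim, let $\mathcal S_t$ consist of the pairs in $\mathcal M\cap(\mathcal K\times\mathcal K^*)$ with $x^{\rm T}s\le t$. Applying (1) with the starting pair shows that $\mathcal S_t$ is compact. Hence $\mathcal S=\bigcap_{t>0}\mathcal S_t$ is nonempty, and $\max_{w\in\mathcal S_t}{\rm dist}(w,\mathcal S)$ tends to zero with $t$. This function is semialgebraic, so it is $O(t^\gamma)$ for some $\gamma>0$. Combining this with the third claim gives the result. □

For fixed $d$, distance $\epsilon$ from the solution set is therefore reached with

$$C+{\rm poly}(n,m,\nu)\log\log(1/\epsilon)$$

operations and oracle calls, where only the additive term $C$ depends on the instance. A small error bound exponent, as in Example 2, affects only $C$.

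### 4.3 The self-dual embedding

Let $\mathcal A$ be a linear subspace and $c\in\Re^n$. Following [11], we write a dual pair of conic programs as

$$(P)\quad p^*=\inf\{c^{\rm T}x\mid x\in(c+\mathcal A)\cap\mathcal K\},\qquad(D)\quad d^*=\inf\{c^{\rm T}s\mid s\in(c+\mathcal A^\perp)\cap\mathcal K^*\}.$$

Strong duality means that both are feasible and $p^*+d^*=\|c\|^2$. The pair is *strongly infeasible* if one of the two affine sets has positive distance from its cone. It is *weakly infeasible* if one program is infeasible and the pair is not strongly infeasible.

Let $\mathcal K$ satisfy Assumption 1, and let $\iota$ be a known point of ${\rm int}\,\mathcal K$. We choose the coordinates so that $\nabla^2F(\iota)=I$ before putting the programs in the above form. Then $\iota=-\nabla F(\iota)$ and $\|\iota\|^2=\nu$. The embedding of [11] minimizes $y_0$ over $x\in\mathcal K$, $s\in\mathcal K^*$ and $x_0,y_0,s_0,z_0\ge0$, subject to

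$$\begin{aligned}
&x\in(x_0-y_0)c+y_0\iota+\mathcal A,\qquad s\in(x_0-y_0)c+y_0\iota+\mathcal A^\perp,\\
&c^{\rm T}\big(x+s-(x_0-y_0)c-2y_0\iota\big)+s_0=y_0,\\
&\iota^{\rm T}(x+s)+x_0+s_0+y_0+z_0=(1+y_0)(\nu+2).
\end{aligned}$$

These equations define an affine set of dimension $n+2$, on which [11, Lemma 10]

$$x^{\rm T}s+x_0s_0+y_0z_0=(\nu+2)y_0 .\tag{9}$$

The right side is affine, so the set is monotone as a relation between $(x,x_0,y_0)$ and $(s,s_0,z_0)$. The embedding is thus an instance of (CP) over $\mathcal K\times\Re^2_+$, with barrier $F(x)-\log x_0-\log y_0$. The pair with both components equal to $(\iota,1,1)$ is $1$-centered. Hence Theorem 4 applies with no assumption on (P) and (D).

A feasible sequence is *weakly centered* if $y_0\to0$ and $x_0s_0\ge\omega y_0>0$ for a fixed $\omega>0$. Our iterates satisfy $x_0s_0\ge0.96\mu$ and, by (4) and (9), $y_0\le1.04\mu$. So they are weakly centered with $\omega=1/2$. We quote the following from [11, Theorems 5 and 6], for any weakly centered sequence.

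- $\liminf x_0>0$ exactly when (P) and (D) have a complementary solution. In that case every limit point of $(x,s)/x_0$ is such a solution.
- $\liminf s_0>0$ exactly when the pair is strongly infeasible.
- Suppose that $x_0+s_0\to0$, and put $\theta=\limsup s_0/(x_0-y_0)$. If $\theta=\infty$, the pair is weakly infeasible. Under strong duality, $\theta=0$ and the objective values of $(\hat x,\hat s):=(x,s)/(x_0-y_0)$ tend to $p^*$ and $d^*$.

**Theorem 5** *Let $\mathcal K$ satisfy Assumption 1, and let $c$ and $\mathcal A$ be arbitrary. There is a rational $a\in[0,1]$, with denominator at most $(2d)^{n+2}$, such that every weakly centered sequence satisfies*

$$x_0\asymp y_0^{\,a},\qquad s_0\asymp y_0^{\,1-a}.\tag{10}$$

*The algorithm drives $y_0$ to zero Q-quadratically. Under strong duality, the constraint violations and objective errors of $(\hat x^{(k)},\hat s^{(k)})$ are at most $2^{-2^{k-k_2}}$ for all $k\ge k_2$, where $k_2$ depends on the instance. The optimal values need not be attained.*

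Proof:

Let $a$ be the exponent of the unit vector of the coordinate $x_0$. Its denominator is bounded by Corollary 1. The local norm of this vector is $1/x_0$, so the balanced selection has $\bar x_0(\mu)\asymp\mu^a$. Definition 2 gives $\bar x_0\bar s_0\asymp\mu$, so $\bar s_0(\mu)\asymp\mu^{1-a}$.

For any feasible point with $y_0=\mu\le1$, relations (1) and (9) give

$$x_0\bar s_0(\mu)+\bar x_0(\mu)s_0\le3(\nu+2)\mu .$$

Thus $x_0=O(y_0^a)$ and $s_0=O(y_0^{1-a})$. The inequality $x_0s_0\ge\omega y_0$ supplies the lower bounds in (10). Quadratic convergence of $y_0$ follows from (9) and Theorem 4.

Now assume strong duality. Then $a<1$, and the constraint violations are $O(y_0/(x_0-y_0))=O(y_0^{1-a})$. For small $t>0$, let $e(t)$ be the supremum of $|c^{\rm T}\hat x-p^*|+|c^{\rm T}\hat s-d^*|$ over the feasible points with $0<y_0\le t$ and $x_0s_0\ge y_0/2$. The quoted results hold for every weakly centered sequence, so $e(t)\to0$. Since $e$ is semialgebraic, $e(t)=O(t^\gamma)$ for some $\gamma>0$. The quadratic convergence of $y_0$ completes the proof. □

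Rounding $\log x_0^{(k)}/\log y_0^{(k)}$ as in Step 2 returns $a$ exactly for all large $k$. By (10) and the quoted results, the exponent carries the following information.

| Exponent | Indicator $\theta$ | Conclusion for (P) and (D) |
|---|---|---|
| $a=0$ | not used | a complementary solution exists |
| $0<a<1/2$ | $0$ | no complementary solution, and not strongly infeasible |
| $a=1/2$ | positive and finite | positive duality gap, or weakly infeasible |
| $1/2<a<1$ | $\infty$ | weakly infeasible |
| $a=1$ | not used | strongly infeasible |

## 5 Concluding Remarks

In linear programming, fast convergence rests on the optimal partition. For a semialgebraic cone, the weighted flag takes over this role. It is a continuous object, but Theorem 3 shows that Newton's method can compute it even when the optimality conditions are highly singular. The same proof yields any fixed integer order $\rho\ge2$: extrapolate to $\mu^\rho$ with the matrix $\mu^{(\rho-1)\Lambda}$, and take $J=\lceil\log_2(2Q(\rho+1))\rceil$.

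The results have the following limits.

- We give no bound on the threshold $\bar\mu$. Theorem 4 therefore does not give a polynomial algorithm for exact feasibility, and the algorithm does not certify when the exponent $a$ has been found.
- If there is a positive duality gap, the embedding is solved at a quadratic rate, but we do not claim that it recovers $p^*$ or $d^*$.
- The work bound is polynomial in the dense size of the boundary polynomials. It can be exponential for a non-homogeneous cone of high degree.
- Cones that are not semialgebraic, such as the exponential cone, are not covered.

## References

[1] Basu, S. and Mohammad-Nezhad, A., "On the complexity of analyticity in semi-definite optimization," arXiv:2301.06257, 2023.

[2] Benzécri, J.-P., "Sur les variétés localement affines et localement projectives," *Bulletin de la Société Mathématique de France* 88 (1960) 229-332.

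[3] Bochnak, J., Coste, M. and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] da Cruz Neto, J.X., Ferreira, O.P. and Monteiro, R.D.C., "Asymptotic behavior of the central path for a special class of degenerate SDP problems," *Mathematical Programming* 103 (2005) 487-514.

[5] Goldman, A.J. and Tucker, A.W., "Theory of linear programming," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, 1956), 53-97.

[6] Güler, O., "Hyperbolic polynomials and interior point methods for convex programming," *Mathematics of Operations Research* 22 (1997) 350-377.

[7] Güler, O. and Ye, Y., "Convergence behavior of interior-point algorithms," *Mathematical Programming* 60 (1993) 215-228.

[8] Kempf, G.R., "Instability in invariant theory," *Annals of Mathematics* 108 (1978) 299-316.

[9] Kojima, M., Shida, M. and Shindoh, S., "Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs," *Mathematical Programming* 80 (1998) 129-160.

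[10] Leykin, A., Verschelde, J. and Zhao, A., "Newton's method with deflation for isolated singularities of polynomial systems," *Theoretical Computer Science* 359 (2006) 111-122.

[11] Luo, Z.-Q., Sturm, J.F. and Zhang, S., "Duality and self-duality for conic convex programming," Report, Econometric Institute, Erasmus University Rotterdam, March 1996.

[12] Luo, Z.-Q., Sturm, J.F. and Zhang, S., "Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming," *SIAM Journal on Optimization* 8 (1998) 59-81.

[13] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T., "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization," arXiv:2611.07080, 2026.

[14] Monteiro, R.D.C. and Wright, S.J., "Local convergence of interior-point algorithms for degenerate monotone LCP," *Computational Optimization and Applications* 3 (1994) 131-155.

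[15] Nesterov, Y. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] Nesterov, Y. and Tunçel, L., "Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems," *SIAM Journal on Optimization* 26 (2016) 139-170.

[17] Renegar, J., "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing* 21 (1992) 1008-1025.

[18] Stoer, J., Wechs, M. and Mizuno, S., "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," *Mathematics of Operations Research* 23 (1998) 832-862.

[19] Sturm, J.F., "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization* 10 (2000) 1228-1248.

[20] Ye, Y., Güler, O., Tapia, R.A. and Zhang, Y., "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* 59 (1993) 151-162.

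[21] Schulz, H., "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms," *Indiana University Mathematics Journal* 40 (1991) 1267-1275.

[22] Roos, C., "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization," *SIAM Journal on Optimization* 16 (2006) 1110-1136.
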